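\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cS}{\mathcal{S}}

\title{A Short Proof of High Probability Second-order Convergence\\ for Stochastic Non-convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Liu and Yang (2017): their algorithms SNCG-1 and SNCG-2 reach an approximate second-order stationary point of a stochastic non-convex objective with high probability. The original proof imports a large deviation theorem for vector martingales, a matrix concentration inequality, and the analysis of accelerated shift-and-invert PCA. We use none of them. One multinomial expansion controls both mini-batches. The Hessian mini-batch is so large that acceleration is unnecessary, so a stochastic power method suffices, and we analyze it with one second-moment inequality. The assumptions, batch sizes and constants are the original ones, with one misprint corrected.
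\end{abstract}

\section{Introduction}
The problem treated in this paper is
\begin{equation}\label{eq:problem}
\min_{\x\in\R^d} f(\x)=\E_\xi[f(\x;\xi)],
\end{equation}
where the random functions $f(\cdot\,;\xi)$ are smooth and may be non-convex. An algorithm can evaluate $\nabla f(\x;\xi)$ in time $T_g$ (an IFO call) and $\nabla^2f(\x;\xi)\bv$ in time $T_h$ (an ISO call).

A small gradient does not rule out a saddle point, so one also asks that the Hessian have no markedly negative eigenvalue. Noisy SGD~\cite{ge} achieves this at a cost polynomial in $d$, and Natasha2~\cite{natasha} avoids that cost by searching for negative curvature. Liu and Yang~\cite{ly} proved a high probability guarantee, with a number of oracle calls polylogarithmic in $d$, for two algorithms in which a gradient step competes with a negative curvature step. These methods are also developed in~\cite{ly0,adancg}. The deterministic part of their proof is brief. The difficulty lies in three imported results, listed in Table~\ref{tab}.

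\begin{table}[t]
\caption{Ingredients of the two proofs. Everything in the last column is proved in this paper.}
\label{tab}
\centering\small
\medskip
\begin{tabular}{l|ll}
\toprule
task & Liu and Yang~\cite{ly} & this paper\\
\midrule
gradient mini-batch & vector martingale deviations, from~\cite{glz} & a multinomial expansion\\
Hessian mini-batch & matrix concentration, from~\cite{xu} & the same expansion\\
negative curvature & shift-and-invert with an accelerated & a power method and one\\
 & variance-reduced solver, from~\cite{agarwal,garber} & second-moment inequality\\
counting steps & once for each algorithm & once for both\\
\bottomrule
\end{tabular}
\end{table}

We remove all three by means of two observations. First, the heaviest import is used only in a regime where it is not needed. For an average of $m$ Hessians of norm at most $L_1$, it approximates the smallest eigenvalue within $\varepsilon$ using $\widetilde O(m+m^{3/4}\sqrt{L_1/\varepsilon})$ ISO calls. But the algorithms always have $m\ge L_1^2/\varepsilon^2$, so an unaccelerated method costing $\widetilde O(m+L_1^2/\varepsilon^2)$ does equally well. Second, the batch sizes depend only on the norms of the samples. Their concentration therefore follows by expanding an even power of the sum and bounding each surviving term by a product of norms. This calculation is the same for vectors and matrices.

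Before turning to the details, we record what is borrowed. The descent calculation and the counting argument are those of~\cite{ly}, condensed. The power method is Oja's~\cite{oja}. Its $\widetilde O(L_1^2/\varepsilon^2)$ rate is due to Allen-Zhu and Li~\cite{ftcl}. It was applied to negative curvature in~\cite{natasha}, and boosted by repetition and validation in~\cite{neon2}. Comparing the growth of the iterate with moments of a random matrix product is the approach of~\cite{shamir,jain,ftcl}; our proof compresses it into inequality~\eqref{eq:key}, used twice. Recent analyses cover more general inputs with more tools, namely majorization and a multiscale reduction in~\cite{gu} (applied to negative curvature in~\cite{zhou}) and Jensen's formula in~\cite{buzaglo}. Returning a random iterate is a standard device, used for example in~\cite{ene}. The vector case of Lemma~\ref{lem:sum} is an inequality of Pinelis and Sakhanenko~\cite{ps}, and termwise bounds on trace moments go back at least to Tomczak-Jaegermann~\cite{tj}. The contribution here is the short route to the theorem; we claim no new rates.

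\section{Preliminaries and Building Blocks}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. As usual, $T_g,T_h\ge d$, and $\widetilde O$ hides logarithmic factors. The hypotheses are those of~\cite{ly}.

\begin{ass}\label{ass}
(i) Each $f(\cdot\,;\xi)$ is twice differentiable, with $L_1$-Lipschitz gradient.
(ii) $\nabla^2f$ is $L_2$-Lipschitz.
(iii) The starting point satisfies $f(\x_0)-\inf f\le\Delta$.
(iv) $\E\exp(\|\nabla f(\x;\xi)-\nabla f(\x)\|/G)\le e$ for all $\x$.
\end{ass}

\noindent{\bf Remark:} By (i), $\|\nabla^2f(\x;\xi)\|\le L_1$. By dominated convergence, the sampled gradients and Hessians are unbiased.

\medskip
Both mini-batches are controlled by the following tail bound, where $\psi(s)=e^s-1-s$.

\begin{lemma}\label{lem:sum}
Let $X_1,\dots,X_n$ be i.i.d.\ with $\E X_1=0$ and $\E e^{\|X_1\|}<\infty$. Suppose that they are vectors, and put $D=1$, or symmetric $d\times d$ matrices, and put $D=d$. Then for $r\ge0$,
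\[
\Pr\big(\|X_1+\dots+X_n\|\ge r\big)\le 2D\exp\big(n\,\E\psi(\|X_1\|)-r\big).
\]
\end{lemma}

At a point $\x$, let $\g$ be the average of $\nabla f(\x;\xi)$ over an i.i.d.\ batch $\cS_1$, and let $H$ be the average of $\nabla^2f(\x;\xi)$ over an i.i.d.\ batch $\cS_2$. Call the batches \emph{accurate} if
\[
\|\g-\nabla f(\x)\|\le\epsilon_4\qquad\text{and}\qquad\|H-\nabla^2f(\x)\|\le\epsilon_3 .
\]

\begin{lemma}\label{lem:batch}
Let Assumption~\ref{ass} hold and let $\delta'\in(0,1)$. The batches are accurate with probability at least $1-\delta'$ provided that
\begin{equation}\label{eq:sizes}
|\cS_1|\ge\frac{4G^2(1+3\log^2(1/\delta'))}{\epsilon_4^2},
\qquad
|\cS_2|\ge\frac{16L_1^2}{\epsilon_3^2}\log\frac{2d}{\delta'} .
\end{equation}
\end{lemma}

\noindent{\bf The negative curvature search.}
Let $H=\frac1m\sum_{i=1}^mH_i$, where the $H_i$ are symmetric and $\|H_i\|\le L_1$. Given $\varepsilon>0$, put $N=\lceil(5L_1\log(256d)/\varepsilon)^2\rceil$. A \emph{trial} draws $\w_0\sim\mathcal N(0,I)$ and independent uniform samples $A_1,\dots,A_N$ from $H_1,\dots,H_m$. It computes
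\[
\w_t=(4L_1\sqrt N\,I-A_t)\,\w_{t-1},
\]
and proposes $\w_\tau/\|\w_\tau\|$ for an independent uniform $\tau\in\{0,\dots,N-1\}$. The search runs $\lceil8\log(1/\delta')\rceil$ independent trials and returns the proposal $\bv$ with the least value of $\bv^\top H\bv$.

\begin{lemma}\label{lem:power}
The search makes at most $(m+N)\lceil8\log(1/\delta')\rceil$ ISO calls. With probability at least $1-\delta'$, the unit vector it returns satisfies
\begin{equation}\label{eq:nc}
\bv^\top H\bv\le\lambda_{\min}(H)+\varepsilon .
\end{equation}
\end{lemma}

\noindent{\bf The NCG-S step.}
Fix targets $\epsilon_1,\epsilon_2>0$ and batch accuracies
\begin{equation}\label{eq:acc}
0<\epsilon_3\le\frac{\epsilon_2}{24},\qquad
0<\epsilon_4\le\min\Big(\frac{\epsilon_1}{2\sqrt2},\frac{\epsilon_2^2}{24L_2}\Big).
\end{equation}
Given $\g$, $H$ and a noise level $\varepsilon$, the step of~\cite{ly} first searches for a unit vector $\bv$ satisfying~\eqref{eq:nc}. Put
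\[
a=\frac{\epsilon_1^2}{8L_1},\qquad
b=\frac{\epsilon_2^3}{48L_2^2},\qquad
\Delta_g=\frac{\|\g\|^2}{4L_1}-a,\qquad
\Delta_v=-\frac{\epsilon_2^2}{2L_2^2}\bv^\top H\bv-11b .
\]
If $\Delta_v>\Delta_g$, it moves to $\x-\frac{\epsilon_2}{L_2}\operatorname{sign}(\bv^\top\g)\bv$, where $\operatorname{sign}(0)=1$. Otherwise it takes the \emph{SG step}, to $\x-\g/L_1$.

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass} and~\eqref{eq:acc} hold, and let the batches be accurate. Then an SG step lowers $f$ by at least $\Delta_g$. An NCG-S step lowers $f$ by at least $\max(\Delta_g,\Delta_v)$, whichever unit vector $\bv$ it uses.
\end{lemma}

\section{The Algorithms: SNCG}
Both algorithms of~\cite{ly} start from $\x_0$ and set
\[
K=\frac{\Delta}{\min(a,b)}=\max\Big(\frac{48L_2^2}{\epsilon_2^3},\frac{8L_1}{\epsilon_1^2}\Big)\Delta,
\qquad
\delta'=\frac{\delta}{1+K}.
\]
Each iteration forms $\g$, and $H$ if it is needed, at the current point $\x$ from fresh batches satisfying~\eqref{eq:sizes}. It then proceeds as follows.
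\begin{description}
\item[SNCG-1.] Here $\epsilon_2=\epsilon_1^\alpha$ with $\alpha\in(0,1]$. Perform NCG-S with $\varepsilon=\max(\epsilon_2,\|\g\|^\alpha)/2$. If $\|\g\|\le\epsilon_1$ and $\bv^\top H\bv>-\epsilon_2/2$, return $\x$.
\item[SNCG-2.] If $\|\g\|\ge\epsilon_1$, take an SG step. Otherwise perform NCG-S with $\varepsilon=\epsilon_2/2$, and return $\x$ if $\bv^\top H\bv>-\epsilon_2/2$.
\end{description}
In both cases the returned point is the one at which the last batches were drawn.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} and~\eqref{eq:acc} hold, and let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, SNCG-1 stops within $1+K$ NCG-S steps. With probability at least $1-\delta$, SNCG-2 stops within $8L_1\Delta/\epsilon_1^2$ SG steps and $1+48L_2^2\Delta/\epsilon_2^3$ NCG-S steps.
\item[(b)] For either algorithm, with probability at least $1-2\delta$, the bounds in (a) hold and the returned point satisfies
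\[
\|\nabla f(\x)\|\le2\epsilon_1,\qquad\lambda_{\min}(\nabla^2f(\x))\ge-2\epsilon_2 .
\]
\item[(c)] Every NCG-S step takes time $\widetilde O(T_g|\cS_1|+T_h|\cS_2|)$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark:} This contains Theorem~1 of~\cite{ly}, which has $1-3\delta$ in (b) and allows the extra term $T_h|\cS_2|^{3/4}\sqrt{L_1/(2\varepsilon)}$ in (c). The number of NCG-S steps of SNCG-2 is printed there as $(1+48L_2^3/\epsilon_2^3)\Delta$. That is a misprint: it is below $1$ for small $\Delta$, whereas SNCG-2 cannot stop without an NCG-S step. Part (a) gives the bound that the argument of~\cite{ly} yields.

NCG-S specifies its search only through the guarantee~\eqref{eq:nc}. Parts (a) and (b) hold for every search that meets this guarantee with probability $1-\delta'$, including the one cited in~\cite{ly}. Part (c) is proved for the search of Section~2. We do not reprove the accelerated PCA bound for small $m$, since the theorem never uses it.

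For $\epsilon_1=\epsilon$ and $\epsilon_2=\sqrt\epsilon$, one can take $|\cS_1|=\widetilde O(\epsilon^{-2})$ and $|\cS_2|=\widetilde O(\epsilon^{-1})$. The total times are then $\widetilde O(T_g\epsilon^{-4}+T_h\epsilon^{-3})$ for SNCG-1 and $\widetilde O(T_g\epsilon^{-4}+T_h\epsilon^{-2.5})$ for SNCG-2, as in~\cite{ly}.

\section{Conclusion}
The guarantee for SNCG follows from a multinomial expansion, a second-moment inequality for the power method, and Taylor's formula. The main saving is that a Hessian batch large enough to be accurate already pays, up to logarithmic factors, for an unaccelerated negative curvature search.

\appendix

\section{Proof of Lemma~\ref{lem:sum}}
\begin{proof}
Let $S=\sum_iX_i$ and let $k$ be even. For vectors, $\|S\|^k=\langle S,S\rangle^{k/2}$. For matrices, $\|S\|^k\le\operatorname{tr}S^k$. Expand the right side into terms
\[
\langle X_{i_1},X_{i_2}\rangle\cdots\langle X_{i_{k-1}},X_{i_k}\rangle
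\qquad\text{or}\qquad
\operatorname{tr}(X_{i_1}\cdots X_{i_k}).
\]
A term in which some index occurs exactly once has mean zero. Every other term is at most $D\|X_{i_1}\|\cdots\|X_{i_k}\|$. Grouping terms by the multiplicity $k_i$ of each index $i$ gives
\[
\frac{\E\|S\|^k}{k!}\le D\sum_{\substack{k_1+\dots+k_n=k\\ \text{all }k_i\ne1}}\ \prod_{i=1}^n\frac{\E\|X_i\|^{k_i}}{k_i!}.
\]
Sum the left side over even $k$ and the right side over all $k$, to get $\E\cosh\|S\|\le D(1+\E\psi(\|X_1\|))^n$. Markov's inequality and $\cosh r\ge e^r/2$ finish the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:batch}}
\begin{proof}
Write $n=|\cS_1|$, $m=|\cS_2|$ and $\ell=\log(1/\delta')$. Let $p_1$ and $p_2$ be the probabilities that the gradient and the Hessian, respectively, are inaccurate.

For the gradient, take $X_i=(\nabla f(\x;\xi_i)-\nabla f(\x))/(G\sqrt n)$. The power series of $\psi$ gives $n\psi(y/\sqrt n)\le e^y-1$ for $y\ge0$, so $n\E\psi(\|X_1\|)\le e-1$ by (iv). Lemma~\ref{lem:sum} with $r=\sqrt n\,\epsilon_4/G\ge2\sqrt{1+3\ell^2}\ge1+3\ell$ yields
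\[
p_1\le2e^{e-2}(\delta')^3 .
\]

For the Hessian, we may assume $\epsilon_3\le2L_1$, since otherwise $p_2=0$. Take $X_i=\theta(\nabla^2f(\x;\xi_i)-\nabla^2f(\x))$ with $\theta=3\epsilon_3/(16L_1^2)$. Then $\|X_i\|\le s:=2L_1\theta\le3/4$, and $\psi(s)\le\frac{s^2}{2(1-s/3)}\le\frac23s^2=\theta\epsilon_3/2$. Lemma~\ref{lem:sum} with $r=m\theta\epsilon_3\ge3\log(2d/\delta')$ yields
\[
p_2\le2d\,e^{-r/2}\le(\delta')^{3/2}/\sqrt2 .
\]
If $\delta'\le1/3$, both bounds are at most $\delta'/2$, and we are done.

For completeness, we treat the low-confidence range $\delta'>1/3$ by Chebyshev's inequality. For $y\ge0$ we have $e^y-1-\frac32y^2\ge0$: this function vanishes at $0$, and its critical points lie in $[0.5,1.55]$, where it takes the values $\frac12-\frac32(y-1)^2>0$. Hence $\E\|\g-\nabla f(\x)\|^2\le\frac23(e-1)G^2/n$, and $p_1\le0.29/(1+3\ell^2)$. Put $t=\ell/(2+\ell)$. Since $\ell<\log3$, we have $e^\ell\le1+\ell+\ell^2\le(1+2t)(1+3\ell^2)$. Also $e^{-\ell/2}\le1-t$. Therefore $(p_1+p_2)/\delta'\le0.29(1+2t)+0.71(1-t)\le1$.
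\end{proof}

\section{Proof of Lemma~\ref{lem:power}}
\begin{proof}
A trial costs $N$ ISO calls, and evaluating its proposal costs $m$. It suffices to show that a proposal satisfies~\eqref{eq:nc} with probability at least $1/8$.

Let $\lambda=\lambda_{\min}(H)$, with unit eigenvector $\bu$, and define
\[
q(\w)=\frac{\w^\top H\w}{\|\w\|^2}-\lambda\ge0,\qquad
Q=\sum_{t=0}^{N-1}q(\w_t),\qquad
\rho=4L_1\sqrt N-\lambda .
\]
Note that $3L_1\sqrt N\le\rho\le5L_1\sqrt N$. Rescaling the iterates does not change the proposal, so we may divide each update by $\rho$. Then $\w_t=B_t\w_{t-1}$ with $B_t=I-(A_t-\lambda I)/\rho$. These matrices are i.i.d., symmetric and invertible, and $\E B_t\bu=\bu$. For a fixed $\w\ne0$, expanding the square and using $\|A_t-\lambda I\|\le2L_1$ gives
\[
\E\|B_t\w\|^2\le\|\w\|^2\Big(1-\frac{2q(\w)}{\rho}+\frac{4}{9N}\Big)
\le\|\w\|^2\,e^{-2q(\w)/\rho}\,e^{4/(9N)} .
\]
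Apply this conditionally for $t=N,\dots,1$, and use $e^{4/9}\le2$. For any nonzero start $\w_0$ independent of the $A_t$, we obtain
\begin{equation}\label{eq:key}
\E\big[\|\w_N\|^2e^{2Q/\rho}\big]\le2\,\E\|\w_0\|^2 .
\end{equation}

First use~\eqref{eq:key} with the start $\bu$. For $P=B_N\cdots B_1$ it gives $\E\|P\bu\|^2\le2$, while $\E\|P\bu\|\ge\|\E P\bu\|=1$. The same bounds hold for $P^\top=B_1\cdots B_N$, which has the same law as $P$.

Now take the Gaussian start and let $Y=|\bu^\top\w_N|$. Given $P$, the variable $\bu^\top\w_N$ is a centered Gaussian with variance $\|P^\top\bu\|^2$. Thus
\[
\E Y\ge\sqrt{2/\pi},\qquad \E Y^2\le2 .
\]
Let $\mathcal G$ be the event $Q\le\varepsilon N/2$. Outside $\mathcal G$ we have $e^{2Q/\rho}\ge e^{\varepsilon\sqrt N/(5L_1)}\ge256d$. Since $\E\|\w_0\|^2=d$, a second use of~\eqref{eq:key} gives $\E[Y^2\mathbf 1_{\mathcal G^c}]\le2/256$. By the Cauchy--Schwarz inequality,
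\[
\sqrt{2/\pi}\le\E[Y\mathbf 1_{\mathcal G}]+\E[Y\mathbf 1_{\mathcal G^c}]\le\sqrt{2\Pr(\mathcal G)}+\sqrt2/16 .
\]
So $\Pr(\mathcal G)\ge(1/\sqrt\pi-1/16)^2>1/4$. On $\mathcal G$, at least half of the indices $t<N$ have $q(\w_t)\le\varepsilon$. Hence $\Pr(q(\w_\tau)\le\varepsilon)\ge1/8$.
\end{proof}

\section{Proof of Lemma~\ref{lem:descent}}
\begin{proof}
Let $\x^+$ be the new point. For the SG step, smoothness and $\epsilon_4\|\g\|\le\|\g\|^2/4+\epsilon_4^2$ give
\[
f(\x)-f(\x^+)\ge\frac{\|\g\|^2}{2L_1}-\frac{\epsilon_4\|\g\|}{L_1}
\ge\frac{\|\g\|^2}{4L_1}-\frac{\epsilon_4^2}{L_1}\ge\Delta_g .
\]
The step along $\pm\bv$ has length $\eta=\epsilon_2/L_2$ and a nonpositive inner product with $\g$. By Taylor's formula,
\[
f(\x)-f(\x^+)\ge-\frac{\eta^2}{2}\bv^\top H\bv-\eta\epsilon_4-\frac{\eta^2\epsilon_3}{2}-\frac{L_2\eta^3}{6}\ge\Delta_v,
\]
because the three error terms are at most $2b$, $b$ and $8b$. NCG-S takes the step with the larger bound.
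\end{proof}

\section{Proof of Theorem~\ref{thm}}
\begin{proof}
Let $J=\lfloor1+K\rfloor$, so that $J\delta'\le\delta$ and $J\min(a,b)>\Delta$. We consider only the iterations that are executed among the first $J$.

(a) Apply Lemma~\ref{lem:batch} conditionally on the past and take a union bound. With probability at least $1-\delta$, all batches in these iterations are accurate; assume this. In either algorithm, an iteration that does not return has $\|\g\|\ge\epsilon_1$, and so $\Delta_g\ge a$, or has $\bv^\top H\bv\le-\epsilon_2/2$, and so $\Delta_v\ge12b-11b=b$. By Lemma~\ref{lem:descent}, it lowers $f$ by at least $a$ or $b$, respectively. The total decrease cannot exceed $\Delta$, so one of the first $J$ iterations returns. In SNCG-2, every SG step is of the first kind and every NCG-S step but the last is of the second kind. Their numbers are therefore at most $\Delta/a$ and $1+\Delta/b$.

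(b) By Lemma~\ref{lem:power} and another union bound, all searches in these iterations satisfy~\eqref{eq:nc}, outside a further event of probability at most $\delta$. The returning iteration has $\|\g\|\le\epsilon_1$, so $\varepsilon=\epsilon_2/2$ in both algorithms. Therefore
\[
\|\nabla f(\x)\|\le\epsilon_1+\epsilon_4\le2\epsilon_1,\qquad
\lambda_{\min}(\nabla^2f(\x))\ge\bv^\top H\bv-\frac{\epsilon_2}{2}-\epsilon_3\ge-2\epsilon_2 .
\]

(c) Every search has $\varepsilon\ge\epsilon_2/2\ge12\epsilon_3$ and $m=|\cS_2|\ge16L_1^2\log(2d)/\epsilon_3^2$, so $N=O(|\cS_2|\log(2d))$. By Lemma~\ref{lem:power}, an NCG-S step makes $O(|\cS_2|\log(2d)\log(2/\delta'))$ ISO calls. It also makes $|\cS_1|$ IFO calls, and does $O(d)$ arithmetic per call.
\end{proof}

\end{document}
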